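# Adaptive Allocation over Infinitely Many Strata: The Price of Unknown Rates in Multilevel Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte Carlo estimation of a sum of means over finitely or countably many strata, with known sampling costs, unknown distributions and a fixed budget. An informed allocation abandons the strata whose means are not worth the noise of estimating them, and the learner must discover which these are. Given a bound $\kappa$ on the kurtosis of the nonzero samples, we determine the order of the budget needed to match the informed error up to a constant factor and a small remainder. For geometric costs, as in multilevel Monte Carlo, an informed budget $m$ becomes $\Theta(\kappa m\log m)$ for adaptive strategies and $\Theta(\kappa m\log^2m)$ for static ones.

Under the same kurtosis bound we obtain a multilevel complexity theorem for one strategy that knows neither the bias exponent nor the variance exponent. It keeps the classical rates when the variances decay at least as fast as the costs grow, and on problems that obey two-sided power laws. Otherwise it pays one logarithmic factor in cost, which is necessary for strategies that observe only the level differences. Without a kurtosis bound the price can be polynomial, and we characterize the attainable exponents in the regime of slowly decaying variances.

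**Keywords:** adaptive sampling, stratified Monte Carlo, multilevel Monte Carlo, oracle inequalities, bandit theory

## 1. Introduction

Suppose that a bank has one night of computing time to price a digital option. It cannot simulate the underlying diffusion exactly, but it can use time steps $1,1/2,1/4,\dots$ The price equals the mean payoff on the coarsest grid plus the sum of the mean differences between consecutive grids. Each term can be sampled separately, at a cost that doubles from one term to the next. The bank therefore has a stratified sampling problem with infinitely many strata. It must divide its budget, and it must also choose which strata to leave out.

For finitely many strata, the division of the budget is well understood. Etoré and Jourdain (2010) show that the optimal allocation can be learned asymptotically. Carpentier, Munos and Antos (2015) prove that their algorithm MC-UCB has the mean squared error (MSE) of this allocation up to $o(1/n)$, with finite-time bounds for sub-Gaussian strata. Related guarantees for experimental design are given by Zhao (2023) and Li, Simchi-Levi and Zhao (2024), and the choice of the partition is studied by Carpentier and Munos (2012, 2013). With a fixed finite partition every stratum is eventually worth sampling, and ignorance of the distributions costs nothing to first order.

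Carpentier, Munos and Antos name pricing among the applications of their method. The decomposition in our example is multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). Its complexity theorem (Giles, 2008; Cliffe et al., 2011) uses the decay exponents of the means and variances to set the sample sizes and the last level. Implementations estimate these quantities during the run and extrapolate (Giles, 2015; Collier et al., 2015). The hypotheses of the theorem are only upper bounds, so they do not justify extrapolation. To our knowledge, it has not been determined what can be achieved under those hypotheses when the exponents are unknown.

Two obstacles appear. With budget $n$, about $\log n$ levels are affordable, and any of them may matter. Also, keeping a noisy level by mistake can be polynomially expensive, so it must be kept only on evidence of strength $\log n$. The second obstacle is the one found by Lepski (1990) in pointwise estimation; see also Brown and Low (1996). A static design pays the product of these two prices. We show that an adaptive strategy pays their sum.

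Sequential sampling is known to remove logarithms in sparse support recovery (Haupt, Castro and Nowak, 2011; Malloy and Nowak, 2014), and our elimination test is of that kind. The additional difficulty here is that many strata may be borderline, and confirming each of them is too expensive. We avoid confirming them by applying the allocation principle of MC-UCB to the strata that have not been eliminated.

**Contributions.**

- Under a known kurtosis bound, we give an algorithm that competes with the informed choice of strata on every instance. We prove that its budget is optimal up to a constant, and we find the optimal budget of static strategies (Theorems 2 and 3, Corollary 4).
- Under the same bound and geometric costs, we prove the multilevel complexity theorem with unknown exponents. One regime acquires a logarithm, which disappears on problems with two-sided power laws but is necessary in general (Theorems 5 and 6).
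- Without the bound, and when variances decay more slowly than costs grow, we characterize the exponents that one strategy can attain (Theorem 7).

Section 2 sets up the problem. Section 3 gives the algorithms and results, Section 4 discusses them, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

There are finitely or countably many arms (strata) $k$. A sample from arm $k$ has a known cost $c_k\ge1$ and an unknown law $\nu_k$, with mean $\mu_k$, variance $\sigma_k^2$ and second moment $v_k=\sigma_k^2+\mu_k^2<\infty$. All samples are independent. We assume $\sum_k|\mu_k|<\infty$ and estimate $\mu=\sum_k\mu_k$. Stratum weights are absorbed into the samples.

A *strategy with budget $n$* chooses arms one at a time, using past samples and its own randomness. It never spends more than $n$, and it outputs $\hat\mu$. Let $T_k$ be the number of pulls of arm $k$. The strategy is *static* if $(T_k)$ is chosen, possibly at random, before any sample is seen. We write $\|X\|=(\mathbb EX^2)^{1/2}$, so the MSE is $\|\hat\mu-\mu\|^2$. Logarithms are natural unless a base is shown.

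### 2.1 Informed Allocation

Suppose that the $|\mu_k|$ and $v_k$ are known and the budget is $m$. One can choose a set $I$ of arms, sample them proportionally to $\sqrt{v_k/c_k}$, and estimate the other means by zero. Ignoring rounding, the error is at most

$$\sum_{k\notin I}|\mu_k|+\sum_{k\in I}\sqrt{v_kc_k/m}.$$

The best $I$ gives

$$\Omega_m(\nu)=\sum_k\min\Big\{|\mu_k|,\sqrt{v_kc_k/m}\Big\}. \tag{1}$$

This is an analogue, with sampling costs, of the keep-or-kill benchmark of Donoho and Johnstone (1994). An arm with $c_k>m$ contributes $|\mu_k|$ to (1). No strategy can make much better use of the same knowledge.

**Proposition 1** *For every $\nu$ and every strategy with budget $m$, there is an instance $\nu'$ with $|\mu'_k|\le|\mu_k|$ and $v'_k=v_k$ for all $k$ on which $\|\hat\mu-\mu'\|\ge\Omega_m(\nu)/7$.*

### 2.2 Multilevel Classes

In the multilevel setting the arms are levels $k=0,1,\dots$, and $c_k=g^k$ for a known $g>1$. For $\beta>0$, $\alpha\ge\min(\beta,1)/2$ and $A>0$, let $\mathcal P(\alpha,\beta,A)$ be the set of instances with

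$$|\mu_k|\le Ac_k^{-\alpha},\qquad \sigma_k\le Ac_k^{-\beta/2}\qquad\text{for all }k.$$

These are the usual hypotheses, with the cost exponent normalized to one. When the parameters are known, the classical theorem (Giles, 2015, Theorem 1) gives an MSE of order

$$\frac1n\quad(\beta>1),\qquad\frac{\log^2n}{n}\quad(\beta=1),\qquad n^{-\rho}\quad(\beta<1),\qquad\text{where }\rho=\rho(\alpha,\beta)=\frac{2\alpha}{2\alpha+1-\beta}.$$

An instance in $\mathcal P(\alpha,\beta,A)$ is *regular* if, for some $a>0$ and all large $k$, it also satisfies $|\mu_k|\ge ac_k^{-\alpha}$ and $\sigma_k\ge ac_k^{-\beta/2}$.

## 3. Allocation Based on Elimination

### 3.1 Assumption on the Arm Distributions

**Assumption 1** *There are known numbers $\kappa_k\ge1$ such that, for $Y\sim\nu_k$,*

$$\mathbb P(Y\ne0)\,\mathbb EY^4\le\kappa_kv_k^2.$$

This bounds the uncentered kurtosis of $Y$ given $Y\neq0$. An ordinary kurtosis bound $\kappa_0$, as used by Hickernell et al. (2013), implies it with $\kappa_k=4\kappa_0$. It also holds with $\kappa_k=1$ for any difference of two indicators, however rarely they disagree. We write $\mathcal P_\kappa(\alpha,\beta,A)$ for the instances of $\mathcal P(\alpha,\beta,A)$ that satisfy it with $\kappa_k=\kappa$.

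A *block* of arm $k$ consists of $N$ fresh samples $Y_1,\dots,Y_N$. Its *mean* and *width* are

$$Z=\frac1N\sum_iY_i,\qquad W=\frac1N\Big(\kappa_k\sum_iY_i^2\Big)^{1/2}.$$

Put $U=|Z|/W$, with $0/0=0$. The block *votes yes* if $U>8$, and *no* otherwise.

### 3.2 The Algorithm

The algorithm MC-ELIM is given in Figure 1. It works on a finite set of arms. The input $M_k\ge1$ is the informed sample size that it is asked to compete with on arm $k$.

> **Input:** $(M_k)$, $(\kappa_k)$ and $\delta\in(0,1/2]$.
>
> **Set** $N_k=\lceil\kappa_kM_k\rceil$, $b_k=c_kN_k$ and $H=2\sum_kb_k+4\log_2(2/\delta)\max_kb_k$.
>
> **Initialize:** Draw one block of size $N_k$ from each arm and record its mean $Z_k$ and width $W_k$. Declare every arm alive, with $t_k=0$.
>
> **While** some arm is alive and $\sum_kb_kt_k<2H$:
> 1. Choose a live arm $k$ that maximizes the index $W_k/(b_k(t_k+1))$.
> 2. Draw a new block of size $N_k$ from it, record its vote, and increase $t_k$ by one.
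> 3. Eliminate $k$ if it now has more no votes than yes votes.
>
> **Output:** $\hat\mu=\sum_{k\text{ alive}}Z_k$.

*Figure 1: The MC-ELIM algorithm.*

As in MC-UCB, the index is an estimated standard deviation divided by the resources spent on the arm.

### 3.3 Bounds on the Budget

Consider $K<\infty$ arms, and put $r_k=\sqrt{v_k/M_k}$ and $B_k=\kappa_kc_kM_k$. We ask for the guarantee

$$\|\hat\mu-\mu\|\le C\sum_k\min\{|\mu_k|,r_k\}+\delta\sum_kr_k\quad\text{for every }\nu\text{ satisfying Assumption 1}. \tag{2}$$

**Theorem 2** *MC-ELIM satisfies (2) with $C=27$, and its budget is at most*

$$28\Big(\sum_kB_k+\log(1/\delta)\max_kB_k\Big).$$

*There is also a static strategy that satisfies (2) with $C=27$ and has budget at most $35\log(1/\delta)\sum_kB_k$.*

Both budgets have the optimal order.

**Theorem 3** *Let $C\ge1$, let $M_k\ge256C^2$ for all $k$, and let $0<\delta\le1/(2K^2\max_k\kappa_k)$. The budget $n$ of any strategy satisfying (2) obeys*

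$$n\ge\frac1{256C^2}\Big(\sum_kB_k+\log(1/\delta)\max_kB_k\Big).$$

*If the strategy is static, then $n\ge\log(1/\delta)\sum_kB_k/(256C^2)$.*

For countably many arms, let $K(m)$ be the number of arms with $c_k\le m$, and assume that it is finite.

**Corollary 4** *Let $\kappa_k=\kappa$ and $m\ge2$. Consider the guarantee*

$$\|\hat\mu-\mu\|\le C\,\Omega_m(\nu)+\frac1m\sum_{k:\,c_k\le m}\sqrt{v_k}\quad\text{for every }\nu\text{ satisfying Assumption 1}. \tag{3}$$

*It holds with $C=27$ for an adaptive strategy with budget $28\kappa m(K(m)+\log m)$, and for a static one with budget $35\kappa mK(m)\log m$.*

*Conversely, let $C\ge1$, and suppose that $K'=K(m/(256C^2))$ satisfies $K'\ge1$ and $2\kappa K'^2\le\sqrt m$. Then (3) requires a budget of at least $\kappa m(K'+\log m)/(512C^2)$. For static strategies it requires at least $\kappa mK'\log m/(512C^2)$.*

For geometric costs, fixed $C\ge27$ and large $m$, the optimal budgets are thus of order $\kappa m\log m$ and $\kappa m\log^2m$.

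### 3.4 Multilevel Monte Carlo with Unknown Exponents

Corollary 4 loses a logarithm on every problem. To confine that loss to the cases where it is necessary, we combine MC-ELIM with an ordinary multilevel estimate, which is accepted only if its observed widths are small. Figure 2 gives the resulting strategy.

It uses a parameter $\eta\in(0,1)$ and a small constant $h=h(g,\kappa,\eta)>0$, fixed in Appendix C. We put

$$\Lambda=\log n,\qquad m=\frac{hn}{\Lambda},\qquad m_0=\frac{n}{\Lambda^4},\qquad J=2\lceil\Lambda^2\rceil+1,\qquad L_{\max}=\max\{k:c_k\le hn\}.$$

> **Stage 1 (pilot).** From each level with $c_k\le m_0$, draw $J$ blocks of size $\lceil\kappa m_0/c_k\rceil$. A level *passes* if most of its blocks vote yes. Let $L_0$ be the highest passing level, and let $\hat w$ be the largest median width of a passing level ($\hat w=0$ if none passes). Let $\hat\sigma_k$ be the empirical standard deviation of level $k$, or zero if it was not sampled.
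>
> - If $\hat w\le\Lambda^3/\sqrt n$, set $L=L_{\max}$ and $\tau=\Lambda^5/\sqrt n$.
> - Otherwise set $L=\min\{L_{\max},\lceil L_0\log n/\log m_0\rceil\}$ and $\tau=\min(1,\hat w)^{\log m/\log m_0}$.
>
> **Stage 2 (multilevel estimate).** For $k\le L$, let $\pi_k=\Lambda^{-1}+(k+1)^{-2}+(L-k+1)^{-2}$. Draw one block, with mean $Z_k$ and width $W_k$, of size
> $$N_k=\Big\lceil\frac{\kappa hn\pi_k}{c_k}\Big\rceil+\Big\lfloor\frac{(1-\eta)n\hat\sigma_k}{\sqrt{c_k}\sum_j\hat\sigma_j\sqrt{c_j}}\Big\rfloor .$$
> *Accept* if $W_k\le\tau(L-k+1)^{-2}$ for all $k\le L$.
>
> **Stage 3 (elimination).** Run MC-ELIM with $M_k=m/c_k$ and $\delta=1/n$ on $\{k\le L:c_k\le m\}$, and separately on $\{k>L:c_k\le m\}$. Call the outputs $\hat\mu^{\rm low}$ and $\hat\mu^{\rm high}$. An empty set gives zero.
>
> **Output:** $\hat\mu^{\rm high}+\sum_{k\le L}Z_k$ upon acceptance, and $\hat\mu^{\rm high}+\hat\mu^{\rm low}$ otherwise.

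*Figure 2: The multilevel strategy. For $n$ below a threshold depending on $g,\kappa,\eta$, it outputs zero.*

**Theorem 5** *Fix $g>1$, $\kappa\ge1$ and $\eta\in(0,1)$. The strategy of Figure 2 has budget $n$ and does not use $\alpha$, $\beta$ or $A$. For all $\beta>0$, $\alpha\ge\min(\beta,1)/2$ and $A>0$, the following hold.*

*(i) Uniformly over $\mathcal P_\kappa(\alpha,\beta,A)$,*

$$\|\hat\mu-\mu\|^2=\begin{cases}O(1/n)&\text{if }\beta>1,\\ O(\log^2n/n)&\text{if }\beta=1,\\ O\big((\log n/n)^{\rho}\big)&\text{if }\beta<1.\end{cases}$$

*(ii) If $\beta<1$, then $\|\hat\mu-\mu\|^2=O(n^{-\rho})$ on each regular instance of this class.*

*(iii) If $\beta>1$ and $\alpha>1/2$, then on each instance of this class*

$$\limsup_{n\to\infty}n\|\hat\mu-\mu\|^2\le\frac1{1-\eta}\Big(\sum_k\sigma_k\sqrt{c_k}\Big)^2.$$

The square in (iii) is the constant of the optimal allocation with known variances. In the last case of (i), error $\varepsilon$ costs $O(\varepsilon^{-2-(1-\beta)/\alpha}\log(1/\varepsilon))$. That logarithm is necessary as soon as two values of $\alpha$ are possible.

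**Theorem 6** *Let $0<\beta<1$ and $\beta/2\le\alpha<\alpha'$. Suppose that a sequence of strategies with budgets $n$ has MSE at most $n^{-\rho(\alpha',\beta)+o(1)}$ on each fixed instance of $\bigcup_A\mathcal P_1(\alpha',\beta,A)$. Then there is $c>0$ such that, for every large $n$,*

$$\|\hat\mu-\mu\|^2\ge c\,(\log n/n)^{\rho(\alpha,\beta)}$$

*on some instance of $\mathcal P_1(\alpha,\beta,1)$. Moreover, one fixed instance of that class satisfies this inequality for infinitely many $n$.*

### 3.5 Attainable Exponents without Assumption 1

Let $\Theta=\{(\alpha,\beta):0<\beta<1,\ \alpha>\beta/2\}$, and let $\theta\wedge\theta'$ denote the coordinatewise minimum. Call $\phi:\Theta\to[0,\infty)$ *attainable* if one sequence of strategies with budgets $n$ satisfies

$$\sup_{\mathcal P(\theta,A)}\|\hat\mu-\mu\|^2\le n^{-\phi(\theta)+o(1)}\qquad\text{for every }\theta\in\Theta\text{ and }A>0.$$

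**Theorem 7** *The function $\phi$ is attainable if and only if*

$$\min\{\phi(\theta),\phi(\theta')\}\le\rho(\theta\wedge\theta')\qquad\text{for all }\theta,\theta'\in\Theta. \tag{4}$$

*In particular, the classical exponent $\rho$ can be attained simultaneously on a subset of $\Theta$ if and only if that subset is totally ordered in the coordinatewise order.*

For example, $(1,1/2)$ and $(1/2,3/4)$ both have $\rho=4/5$. A strategy that does not know which of the two applies has exponent at most $2/3$ on one of them.

## 4. Discussion on the Results

### 4.1 Why the Two Prices Add

Call an arm weak if its mean is below the noise level of one block. Weak arms are eliminated quickly on average, so with high probability they consume at most half of the voting budget. The index spends that budget in proportion to width. Hence the weak arms that survive have no more total width than the other arms have. Their noise is then covered by terms already present in the benchmark. The algorithm may keep weak arms, and it never has to certify any single arm.

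### 4.2 Problem-Dependent and Problem-Independent Bounds

Carpentier, Munos and Antos (2015, Section 4.1) suggest that individual and uniform regret rates differ when the strata are finite in number. For the MSE over the classes $\mathcal P_\kappa(\alpha,\beta,A)$ with $\beta<1$, Theorems 5 and 6 show that the two kinds of adaptive rate coincide, including the logarithm.

The hard instance has long runs of levels with zero mean. Regular instances have no such runs, and the same strategy then loses only a constant. Regularity plays a role similar to self-similarity in adaptive confidence bands (Picard and Tribouley, 2000; Giné and Nickl, 2010).

### 4.3 The Parameter $\kappa$

Theorem 3 shows that the budget must grow linearly in $\kappa$. The cause is a rare value that cancels an apparent signal, as in the argument of Bahadur and Savage (1956). With no bound on how rare that value can be, the loss becomes polynomial. Theorem 7 is comparable to the results on adaptation to smoothness in continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019), although the mechanism differs.

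### 4.4 Domains of Application and Limits

Assumption 1 holds automatically when each level approximates a probability by an indicator. This covers digital options, failure probabilities and nested risk estimation. Corollary 4 needs no ordering of the arms. For multi-index sampling (Haji-Ali, Nobile and Tempone, 2016) with $d$ indices and geometric costs, it gives the optimal budget $\Theta(\kappa m\log^dm)$ for competing with all index sets in the sense of (3).

Our lower bounds concern strategies that observe only samples of the arms. They do not exclude methods that use more of the structure of a simulation. The benchmark (1) uses second moments, so it is conservative for nearly deterministic arms. The guarantees are for a given budget and do not provide a stopping rule for a given accuracy. We have not optimized the constants.

## 5. Conclusions

When the learner must also choose which strata to keep, ignorance has a first-order cost. Under a kurtosis bound, this cost is the sum of a search term and a confidence term, and proportional allocation among surviving strata attains it up to a constant. For multilevel Monte Carlo it amounts to one logarithm, needed only when the variances decay more slowly than the costs grow. Without the kurtosis bound it can be a power of the budget.

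Two questions remain: the sharp constant in the logarithmic regime, and whether the lower bounds persist for natural families of stochastic differential equations when whole paths are observed.

## Appendices

Appendix A contains two lemmata. Appendix B proves Theorem 2 and Appendix C proves Theorem 5. Appendix D proves the lower bounds and Corollary 4. Appendix E proves Theorem 7.

## Appendix A. Main Tools

The first lemma includes an elementary moment bound for self-normalized sums; see Giné, Götze and Mason (1997) for the general theory.

**Lemma 8** *Take a block of any size $N$ from an arm with mean $\mu$ and second moment $v$ that satisfies Assumption 1 with constant $\kappa$. Put $s=\sqrt{\kappa v/N}$.*

*(a) We have $\|W\|=s$ and $\|Z-\mu\|\le s$.*

*(b) If $|\mu|\le s$, then $\mathbb EU^2\le8$ and $\mathbb P(U>8)\le1/8$.*

*(c) If $\mu\ne0$, then $\mathbb P(U\le8)\le260s^2/\mu^2$ and $\mathbb P(W^2\le s^2/2)\le4s^2/\mu^2$.*

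**Proof** Part (a) is immediate, and we may assume $v>0$. Let $p=\mathbb P(Y\neq0)$, $S=\sum_iY_i$, $V=\sum_iY_i^2$ and

$$F=\{V\le Nv/2\}=\{W^2\le s^2/2\}.$$

Chebyshev's inequality and Assumption 1 give

$$\mathbb P(F)\le\frac{4\,\mathbb EY^4}{Nv^2}\le\frac{4\kappa}{Np}. \tag{5}$$

For (b), we have $\mathbb ES^2\le Nv+N^2\mu^2\le2\kappa Nv$. Since $U^2=S^2/(\kappa V)$, this gives $\mathbb E[U^2\mathbb I\{F^c\}]\le4$.

By Cauchy–Schwarz, $\kappa U^2\le\sum_i\mathbb I\{Y_i\neq0\}$. Given the other samples, $\mathbb I\{Y_i\ne0\}$ is nondecreasing in $Y_i^2$ and $\mathbb I\{F\}$ is nonincreasing in $Y_i^2$. Thus $\mathbb P(Y_i\ne0,F)\le p\,\mathbb P(F)$, and (5) gives $\mathbb E[U^2\mathbb I\{F\}]\le4$. Markov's inequality completes (b).

For (c), $U\le8$ implies $|Z-\mu|\ge|\mu|/2$ or $W\ge|\mu|/16$. By (a), these events have probabilities at most $4s^2/\mu^2$ and $256s^2/\mu^2$. The last claim follows from (5) and $\mu^2\le pv$. ∎

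For a given block size, we call an arm *weak* if $|\mu|\le s$, and *strong* otherwise.

For $a>0$, $0<p\le1/4$ and $\kappa\ge1$, define two laws.

- $P_{a,p,\kappa}$ takes the value $a$ with probability $p$, the value $-\kappa a$ with probability $p/\kappa$, and $0$ otherwise. Its mean is $0$ and its second moment is $a^2p(1+\kappa)$. It satisfies Assumption 1 with constant $\kappa-1+1/\kappa\le\kappa$.
- $Q_{a,p}$ takes the value $a$ with probability $p$, and $0$ otherwise. Its mean is $ap$ and its second moment is $a^2p$. It satisfies Assumption 1 with constant $1$.

**Lemma 9** *Let two instances differ only in arm $k$, which has law $P_{a,p,\kappa}$ in the first and $Q_{a,p}$ in the second. Let $\mathbb P$ and $\mathbb Q$ be the corresponding laws of the run of a strategy. For every event $E$,*

$$\mathbb Q(E)\le\mathbb P(E)+\frac p\kappa\,\mathbb E_{\mathbb P}T_k,\qquad\mathbb P(E)\ge\mathbb E_{\mathbb Q}\big[\mathbb I\{E\}e^{-2pT_k/\kappa}\big].$$

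**Proof** Couple the runs by replacing each value $-\kappa a$ of arm $k$ by $0$. They agree until that value is observed in the first run. The expected number of such observations is $(p/\kappa)\mathbb E_{\mathbb P}T_k$, which proves the first inequality.

On a run that is possible under $\mathbb Q$, each zero from arm $k$ multiplies the likelihood ratio of $\mathbb P$ to $\mathbb Q$ by $1-x$, where $x=p/(\kappa(1-p))\le1/3$. The other observations contribute the factor $1$. Finally, $1-x\ge e^{-3x/2}\ge e^{-2p/\kappa}$. ∎

## Appendix B. Proof of Theorem 2

Let $s_k=\sqrt{\kappa_kv_k/N_k}\le r_k$ and $b_*=\max_kb_k$. Let $\mathcal W$ and $\mathcal S$ be the sets of weak and strong arms.

Draw in advance an infinite sequence of voting blocks for each arm. Let $X_{k,t}$ be the number of yes votes minus the number of no votes among the first $t$ of them, and let $D_k=\inf\{t:X_{k,t}=-1\}$. The variables $D_k$ are independent of each other and of the initial blocks. At the end of the run, $t_k\le D_k$ for every arm, and $t_k+1\le D_k$ for every live arm.

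*Step 1. Budget.* The total cost is at most

$$\sum_kb_k+2H+b_*\le14\sum_kb_k+8b_*\log_2(1/\delta).$$

Since $b_k\le2B_k$, the stated budget follows.

*Step 2. Strong arms.* Let $q$ be the probability of a no vote for $k\in\mathcal S$. The gambler's ruin formula and Lemma 8(c) give

$$\mathbb P(D_k<\infty)=\min\{1,q/(1-q)\}\le2q\le520s_k^2/\mu_k^2.$$

The error due to this arm is at most $|Z_k-\mu_k|+|\mu_k|\mathbb I\{D_k<\infty\}$. Its norm is at most $24s_k$.

*Step 3. Weak arms spend little.* Let $k\in\mathcal W$. By Lemma 8(b), $D_k$ is almost surely finite. The process $2^{X_{k,t}+t/2}$ is a supermartingale, because $\sqrt2\,(2/8+7/16)<1$. Optional stopping gives $\mathbb E2^{D_k/2}\le2$, and Jensen's inequality then gives $\mathbb E2^{b_kD_k/(2b_*)}\le2^{b_k/b_*}$.

Let $G=\{\sum_{k\in\mathcal W}b_kD_k\le H\}$. By independence and Markov's inequality,

$$\mathbb P(G^c)\le2^{\sum_kb_k/b_*-H/(2b_*)}=\delta^2/4.$$

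*Step 4. Surviving weak arms carry little width.* Suppose that $G$ holds and that some arm survives. At least $2H$ was spent on votes, so $\sum_{k\in\mathcal S}b_kt_k\ge H$.

Let $\xi$ be the value of the index at the last selection. The largest live index never increases during the run. Therefore

$$\xi b_kt_k\le W_k\quad\text{for every arm},\qquad W_k\le\xi b_k(t_k+1)\le\xi b_kD_k\quad\text{for every live arm}.$$

Summing the first inequality over $\mathcal S$ gives $\xi\le\sum_{k\in\mathcal S}W_k/H$. Since $|Z_k|=U_kW_k$, the second gives

$$\sum_{k\in\mathcal W\text{ alive}}|Z_k|\le\Big(\sum_{k\in\mathcal S}W_k\Big)\sum_{k\in\mathcal W}\frac{b_kD_k}{H}\,U_k. \tag{6}$$

This also holds when no arm survives.

Condition on $(D_k)$. The two factors in (6) are then independent, and on $G$ the coefficients $b_kD_k/H$ sum to at most one. By Minkowski's inequality and Lemma 8(a,b), the left side of (6), multiplied by $\mathbb I\{G\}$, has norm at most $\sqrt8\sum_{k\in\mathcal S}s_k$.

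The event $G$ is independent of the $Z_k$, and $\|Z_k\|\le2s_k$ for weak arms. So the same sum, multiplied by $\mathbb I\{G^c\}$, has norm at most $\delta\sum_ks_k$.

*Step 5. Conclusion.* A weak arm contributes an error of at most $|\mu_k|+|Z_k|\mathbb I\{k\text{ alive}\}$. Adding the bounds,

$$\|\hat\mu-\mu\|\le(24+\sqrt8)\sum_{k\in\mathcal S}s_k+\sum_{k\in\mathcal W}|\mu_k|+\delta\sum_ks_k.$$

This implies (2) with $C=27$.

*Step 6. The static strategy.* Draw the initial block and $t=\lceil6+4\log_2(1/\delta)\rceil$ voting blocks from every arm, and keep $Z_k$ if $D_k>t$. Step 2 is unchanged. A weak arm is kept with probability at most $2^{1-t/2}\le\delta^2/4$, independently of $Z_k$, so (2) holds. The cost is $(t+1)\sum_kb_k\le35\log(1/\delta)\sum_kB_k$. ∎

## Appendix C. Proof of Theorem 5

Throughout, $n$ is large. The constants in $\lesssim$ and $\asymp$ may depend on $g,\kappa,\eta,\alpha,\beta,A$, and in Step 5 also on the instance.

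*Step 1. Budget and benchmark.* There are $O(\Lambda)$ levels in play, so Stage 1 costs $O(n/\Lambda)$. The second terms of the $N_k$ cost at most $(1-\eta)n$.

The sum $\sum_k\pi_k$ is bounded in terms of $g$, and $\sum_{k\le L}c_k\le hng/(g-1)$. Together with Theorem 2, this shows that the rest of Stages 2 and 3 costs at most $C_g\kappa hn$, where $C_g\ge1$ depends only on $g$. Taking $h=\eta/(2C_g\kappa)$ keeps the total below $n$.

On the class, $v_k\le2A^2c_k^{-\min(\beta,1)}$. Splitting the sum (1) where the bounds on its two terms cross gives, for $x\ge2$,

$$\Omega_x\lesssim x^{-\rho/2}\quad(\beta<1),\qquad\Omega_x\lesssim x^{-1/2}\log x\quad(\beta\ge1). \tag{7}$$

*Step 2. Two bounds given the pilot.* Write $\|\cdot\|_*$ for the norm conditional on Stage 1, and put $R=\Omega_m+\Lambda/n$. In Stage 3, $\delta\sum_kr_k\lesssim\Lambda/n$. Theorem 2 therefore gives

$$\Big\|\hat\mu^{\rm low}-\sum_{k\le L}\mu_k\Big\|_*\lesssim R,\qquad e_{\rm high}:=\Big\|\hat\mu^{\rm high}-\sum_{k>L}\mu_k\Big\|_*\lesssim\min\{\Omega_m,c_L^{-\alpha}\}+\frac\Lambda n.$$

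For the blocks of Stage 2, put

$$s_k^2=\frac{\kappa v_k}{N_k}\le\frac{v_kc_k}{hn\pi_k}\le\frac{v_kc_k}m.$$

If level $k$ is strong for this block size, then $\|Z_k-\mu_k\|_*\le s_k$, which is at most the $k$-th term of $\Omega_m$. If it is weak, that term equals $|\mu_k|$, and upon acceptance

$$|Z_k-\mu_k|\le|\mu_k|+U_k\tau(L-k+1)^{-2}.$$

Lemma 8(b) now gives the first bound:

$$\|\hat\mu-\mu\|_*\lesssim R+\tau. \tag{8}$$

Next, by Markov's inequality, rejection has conditional probability at most $\tau^{-2}\sum_{k\le L}(L-k+1)^4s_k^2$. It is conditionally independent of Stage 3. This gives the second bound:

$$\|\hat\mu-\mu\|_*\le e_{\rm high}+\Big(\sum_{k\le L}\frac{\sigma_k^2}{N_k}\Big)^{1/2}+O\Big(\frac R\tau\Big)\Big(\sum_{k\le L}(L-k+1)^4s_k^2\Big)^{1/2}. \tag{9}$$

*Step 3. The pilot.* Let $\bar s_k$ be the quantity $s$ of Lemma 8 for a pilot block, so that $v_kc_k/(2m_0)\le\bar s_k^2\le v_kc_k/m_0$. Let $\mathcal G$ be the event that every pilot level has the following properties.

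- If $|\mu_k|\le\bar s_k$, the level does not pass.
- Its median width is at most $2\bar s_k$.
- If $|\mu_k|>33\bar s_k$, the level passes and its median width is at least $\bar s_k/\sqrt2$.

By Lemma 8, each violation requires at least half of $J$ independent events, each of probability at most $1/4$, to occur. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\lesssim\Lambda e^{-\Lambda^2/4}$.

Since $\tau\le1$, (8) shows that $\mathcal G^c$ contributes less than any power of $1/n$ to the MSE. On $\mathcal G$,

$$\hat w\le2\max_k\min\{|\mu_k|,\bar s_k\}\le2\Omega_{m_0}. \tag{10}$$

*Step 4. Proof of (i).* Let $\beta<1$. On $\mathcal G$, (7) and (10) give $\hat w\lesssim m_0^{-\rho/2}$. Since $\log m/\log m_0\to1$ and $\rho<1$, both branches of Stage 1 give $\tau\lesssim m^{-\rho/2}$. Then (8) bounds the MSE by $O(m^{-\rho})$, as required.

Let $\beta\ge1$. Then $\bar s_k\lesssim\Lambda^2/\sqrt n$, so on $\mathcal G$ we have $L=L_{\max}$ and $\tau=\Lambda^5/\sqrt n$. We bound the three terms of (9).

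First, $e_{\rm high}\lesssim n^{-\alpha}+\Lambda/n$, with $\alpha\ge1/2$. Second,

$$\sum_{k\le L}\frac{\sigma_k^2}{N_k}\lesssim\frac1n\sum_{k\le L}c_k^{1-\beta}\min\{\Lambda,(k+1)^2\},$$

which is $O(1/n)$ for $\beta>1$ and $O(\Lambda^2/n)$ for $\beta=1$. Third, $R^2\lesssim\Lambda^3/n$ and $s_k^2\lesssim\Lambda/n$, so the square of the last term is

$$O\Big(\frac{\Lambda^3}{\Lambda^{10}}\cdot\frac{\Lambda^6}n\Big)=o(1/n).$$

*Step 5. Proof of (ii).* Put $u=2\alpha+1-\beta\ge1$. For a regular instance and all sufficiently high pilot levels,

$$\bar s_k^2\asymp c_k^{1-\beta}/m_0,\qquad\mu_k^2/\bar s_k^2\asymp m_0c_k^{-u}.$$

On $\mathcal G$, these levels pass when $c_k^u/m_0$ is below a small constant, and fail when it is above a large constant. Since $u\ge1$, all levels of the first kind are pilot levels. Together with (10), this gives $c_{L_0}\asymp m_0^{1/u}$ and $\hat w\asymp m_0^{-\rho/2}$.

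The second branch of Stage 1 is therefore taken, with $c_L\asymp n^{1/u}$ and $\tau\asymp m^{-\rho/2}$. In (9) we then have $R\lesssim\tau$ and $e_{\rm high}\lesssim n^{-\rho/2}$. Both sums in (9) are at most a constant times

$$\frac1n\sum_{k\le L}(L-k+1)^6c_k^{1-\beta}\lesssim\frac{c_L^{1-\beta}}n\asymp n^{-\rho}.$$

*Step 6. Proof of (iii).* By Steps 3 and 4, and since $\alpha>1/2$,

$$\|\hat\mu-\mu\|\le\Big(\mathbb E\sum_{k\le L}\sigma_k^2/N_k\Big)^{1/2}+o(n^{-1/2}).$$

Let $\Sigma=\sum_k\sigma_k\sqrt{c_k}<\infty$ and $\hat\Sigma=\sum_k\hat\sigma_k\sqrt{c_k}$. For fixed $k$, $\hat\sigma_k\to\sigma_k$ in probability and $\mathbb E\hat\sigma_k^2\le\sigma_k^2$, so the convergence also holds in $L^1$. Dominated convergence then gives $\hat\Sigma\to\Sigma$ in $L^1$.

If $\sigma_k>0$ and $k\le L$, then

$$\frac{n\sigma_k^2}{N_k}\le\frac{\sigma_k^2\sqrt{c_k}\,\hat\Sigma}{(1-\eta)\hat\sigma_k},$$

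and the right side tends in probability to $\sigma_k\sqrt{c_k}\,\Sigma/(1-\eta)$. The left side is always at most a constant times $(k+1)^2c_k^{1-\beta}$, which is summable. A second use of dominated convergence proves (iii). ∎

## Appendix D. Lower Bounds

**Proof of Proposition 1** Let $d_k$ be the $k$-th term of (1), and put $x_k=d_k/(4\sqrt{v_k})\le1/4$. Arms with $v_k=0$ are left identically zero. Consider the two instances in which arm $k$ takes the values $\pm\sqrt{v_k}$, with means $d_k/4$ for all $k$, or $-d_k/4$ for all $k$.

One pull of arm $k$ has Kullback–Leibler divergence

$$x_k\log\frac{1+x_k}{1-x_k}\le\frac{32}{15}x_k^2\le\frac{2c_k}{15m}.$$

By the chain rule and Pinsker's inequality, the two runs are within $1/\sqrt{15}$ in total variation. The targets are $\pm\Omega_m/4$. On one of the two instances, the error is thus at least $\Omega_m/4$ with probability at least $0.37$, and $\sqrt{0.37}/4>1/7$. ∎

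**Proof of Theorem 3**

*Step 1. The instances.* Put $p_k=64C^2/M_k\le1/4$ and $a_k=1/p_k$. Under $\mathbb P$, every arm $k$ has law $P_{a_k,p_k,\kappa_k}$, so $\mu=0$ and $r_k=\sqrt{1+\kappa_k}/(8C)$. Under $\mathbb Q_k$, arm $k$ is changed to $Q_{a_k,p_k}$, so $\mu=1$ and $r_k=1/(8C)$.

In all these instances, the condition on $\delta$ makes the last term of (2) at most $\sqrt\delta/8$. For $E=\{\hat\mu\ge1/2\}$, (2) and Markov's inequality give

$$\mathbb P(E)\le\delta/16,\qquad\mathbb Q_k(E)\ge3/4.$$

*Step 2. Every arm must be examined.* The first inequality of Lemma 9 gives $\mathbb E_{\mathbb P}T_k\ge\kappa_k/(2p_k)$. Multiplying by $c_k$ and summing yields $n\ge\sum_kB_k/(128C^2)$.

*Step 3. Confidence must be affordable.* Since $T_k\le n/c_k$, the second inequality gives

$$\delta/16\ge\tfrac34\exp\big(-2p_kn/(\kappa_kc_k)\big).$$

Hence $n\ge B_k\log(1/\delta)/(128C^2)$ for every $k$. Averaging with Step 2 proves the first claim.

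*Step 4. Static strategies.* The law of $T_k$ does not depend on the instance, and $T_k\le2\mathbb ET_k$ with probability at least $1/2$. Lemma 9 gives

$$\delta/16\ge\tfrac14\exp(-4p_k\mathbb ET_k/\kappa_k).$$

Thus $c_k\mathbb ET_k\ge B_k\log(1/\delta)/(256C^2)$, and we sum over $k$. ∎

**Proof of Corollary 4** For the upper bounds, apply Theorem 2 to the arms with $c_k\le m$, with $M_k=m/c_k$ and $\delta=1/m$. Then $B_k=\kappa m$ and $r_k\le\sqrt{v_k}$. Each remaining arm adds $|\mu_k|$ to the error, which is its term in $\Omega_m$.

For the lower bounds, restrict to instances that vanish outside the $K'$ arms with $c_k\le m/(256C^2)$, and again take $M_k=m/c_k$. Since $\sqrt{v_k}\le\sqrt m\,r_k$, (3) implies (2) on these arms with $\delta=m^{-1/2}$. Theorem 3 applies. ∎

**Proof of Theorem 6** Put $u=2\alpha+1-\beta$, $\rho=\rho(\alpha,\beta)$ and $\zeta=(\rho(\alpha',\beta)-\rho)/2>0$.

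*Step 1. The instances.* Let $p_k=c_k^{\beta-2\alpha}/4$ and $a_k=c_k^{\alpha-\beta}$. For a set $I$ of levels, let $\nu^I$ have law $Q_{a_k,p_k}$ at $k\in I$ and $P_{a_k,p_k,1}$ elsewhere. Its target is $\mu^I=\sum_{k\in I}c_k^{-\alpha}/4$, and $\nu^I\in\mathcal P_1(\alpha,\beta,1)$.

If $I$ is finite, then $\nu^I$ also lies in $\mathcal P_1(\alpha',\beta,A)$ for some $A$. The MSE on it is therefore $O(n^{-\rho-\zeta})$.

*Step 2. Adding one level.* Fix a finite $I$. Let $k=k(n)$ be the first level with $c_k^u\ge n/(\zeta\log n)$. For large $n$ it is higher than every element of $I$, and

$$\Delta_n:=c_k^{-\alpha}/4\ge\tfrac14g^{-\alpha}(\zeta\log n/n)^{\rho/2}.$$

The event $E_n=\{\hat\mu\ge\mu^I+\Delta_n/2\}$ has probability $O(n^{-\zeta})$ under $\nu^I$. Moreover,

$$2p_kT_k\le nc_k^{-u}/2\le(\zeta/2)\log n.$$

By Lemma 9, $E_n$ has probability $O(n^{-\zeta/2})$ under $\nu^{I\cup\{k\}}$. For large $n$ this is at most $1/2$, so the MSE on that instance is at least $\Delta_n^2/8$. Taking $I=\emptyset$ proves the first claim.

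*Step 3. A fixed instance.* Start from $I=\emptyset$ and apply Step 2 repeatedly, at budgets $n_1<n_2<\cdots$, adding the levels $k_j=k(n_j)$. Choose $n_{j+1}$ large enough that $c_{k_{j+1}}>n_j$.

Consider $\nu^{\{k_1,k_2,\dots\}}$. A strategy with budget $n_j$ cannot sample the levels added after $k_j$, so $E_{n_j}$ still has probability at most $1/2$. Those levels only increase the target, so outside $E_{n_j}$ the error is still at least $\Delta_{n_j}/2$. ∎

## Appendix E. Proof of Theorem 7

For $\alpha>0$ and $\beta<1$, the formula for $\rho$ is strictly increasing in both arguments.

*Step 1. Necessity.* Let $(\alpha,\beta)=\theta\wedge\theta'$, which lies in $\Theta$, and put $u=2\alpha+1-\beta>1$. Let $k$ be the first level with $c_k^u\ge2n$. Put $x=c_k^{-\alpha}$ and $q=c_k/(2n)$, which is below $1$ for large $n$. Consider two instances that vanish outside level $k$.

In the first, level $k$ is the constant $x$. This instance belongs, with $A=1$, to whichever of the two classes has first parameter $\alpha$.

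In the second, level $k$ equals $x$ with probability $1-q$, and $-x(1-q)/q$ otherwise. Its mean is zero and its variance is at most $x^2/q\le c_k^{-\beta}$. It belongs to whichever class has second parameter $\beta$.

At most $n/c_k$ samples of this level can be drawn, so the two runs can be coupled to agree with probability at least $1/2$. The two MSEs therefore sum to at least $x^2/4\asymp n^{-\rho(\alpha,\beta)}$. This proves (4).

*Step 2. A strategy.* Suppose that (4) holds, and use $\Lambda$, $m_0$ and $J$ as in Section 3.4. For each level with $c_k\le m_0$, let $Z_k$ be the median of the means of $J$ blocks of size $\lceil m_0/c_k\rceil$. The total cost is $o(n)$.

Keep level $k$ if some $\theta'=(\alpha',\beta')\in\Theta$ satisfies

$$\Lambda^3n^{-\phi(\theta')/2}<|Z_k|<\Lambda^3c_k^{-\alpha'}. \tag{11}$$

This condition defines an open set of values of $Z_k$, so the rule is measurable. Output the sum of the kept $Z_k$.

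Fix $\theta=(\alpha,\beta)$ and an instance of $\mathcal P(\theta,A)$. Put $e_k=(c_k^{1-\beta}/n)^{1/2}$ and $t=n^{-\phi(\theta)/2}$. By the inequalities of Chebyshev and Hoeffding,

$$|Z_k-\mu_k|\le2A\Lambda^2e_k\quad\text{for all sampled }k, \tag{12}$$

except with probability $O(\Lambda e^{-\Lambda^2/4})$. The output is always $O(\Lambda^4)$, so the exceptional event is negligible.

For any $\theta'$, put $t'=n^{-\phi(\theta')/2}$. As functions of $c_k$, the quantity $c_k^{-\alpha'}$ decreases and $e_k$ increases. Their minimum is at most their common value at the crossing point. By (4),

$$\min\{c_k^{-\alpha'},e_k\}\le n^{-\rho(\alpha',\beta)/2}\le n^{-\rho(\theta\wedge\theta')/2}\le\max\{t,t'\}. \tag{13}$$

*Step 3. Each sampled level has error $O(\Lambda^3t)$.* Assume (12), with $n$ large.

Suppose first that $e_k\le t$. If the level is kept, (12) suffices. If it is dropped, (11) fails for $\theta'=\theta$, which leaves two cases. If $|Z_k|\le\Lambda^3t$, then $|\mu_k|\le2\Lambda^3t$. If $|Z_k|\ge\Lambda^3c_k^{-\alpha}\ge2|\mu_k|$, then $|\mu_k|\le|Z_k-\mu_k|\le2A\Lambda^2t$.

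Suppose now that $e_k>t$. By (13) with $\theta'=\theta$, we have $|\mu_k|\le At$, which settles the case of a dropped level. If the level is kept because of $\theta'$, then (12) gives $|Z_k|\le\Lambda^3e_k$. Together with (11) and (13), this yields

$$\Lambda^3t'<|Z_k|\le\Lambda^3\max\{t,t'\}.$$

Hence $|Z_k|\le\Lambda^3t$.

*Step 4. Conclusion.* Including the unsampled levels, the total error is $O(\Lambda^4t+m_0^{-\alpha})$. Since $\phi(\theta)\le\rho(\theta)\le2\alpha$, this is at most $n^{-\phi(\theta)/2+o(1)}$. Thus $\phi$ is attainable.

For the last claim, take $\phi=\rho$ on the given subset and $\phi=0$ elsewhere. By strict monotonicity of $\rho$, condition (4) holds exactly when every two points of the subset are comparable. ∎
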